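# Proportionality for Solid Coalitions and Swap Distance: Tight Bounds for Ranked Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rankings of $m$ candidates in which every prefix satisfies Proportionality for Solid Coalitions (PSC) with respect to strict voter preferences. These are the outcomes of committee monotone PSC rules. Aziz et al. [2025] showed that such a ranking is close in swap distance to any input ranking reported by a large fraction of the voters. We determine how far this guarantee extends to the electorate as a whole, measured by the average number of candidate pairs on which a voter agrees with the output. Without PSC, half of the $\binom m2$ pairs can always be achieved. Under Droop-PSC, the best worst-case guarantee is exactly $m-H_m$, where $H_m$ is the $m$-th harmonic number. In our worst-case profiles, the only Droop-PSC ranking reverses the Kemeny ranking on all pairs but one. Under Hare-PSC, the best guarantee is $\Theta(m^{3/2})$. If every coalition may additionally fall short by $t$ seats, where $1\le t<m$, it is $\Theta(\sqrt t\,m^{3/2})$. Polynomial-time rules attain the first bound exactly and the other two up to constant factors.

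## 1 Introduction

There are two established ways to say that a ranking represents an electorate proportionally. The first looks at prefixes. For every $k$, the top $k$ candidates should form a proportional committee, for instance in the sense of Dummett's [1984] *Proportionality for Solid Coalitions* (PSC). The second looks at pairs. Voters should agree with the output on a fair share of the $\binom m2$ pairwise comparisons, so that their *swap distance* to it is small [Lederer et al., 2024; Lederer, 2025].

Aziz et al. [2025] proved that rankings whose prefixes all satisfy PSC always exist, and they connected the two approaches. If an $\alpha$ fraction of the voters report the same ranking, then every Droop-PSC ranking is within swap distance $(1-\alpha)m^2/2$ of it. They derived a weaker bound for Hare-PSC. These bounds suggest that a suitable PSC rule might be proportional in both senses.

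However, the bounds only protect voters who submit *identical* rankings, whereas rules designed for the swap distance also protect heterogeneous groups. The most basic such group is the whole electorate. Its average agreement with the output is the objective of the Kemeny rule, and it is trivial to make it at least $\frac12\binom m2$: either an arbitrary ranking or its reverse does so. Figure 1 shows that PSC can interfere with this objective.

| 3 voters | 3 voters | 2 voters | 1 voter | 1 voter | 1 voter | Kemeny | Droop-PSC |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| $c_1$ | $c_2$ | $c_3$ | $c_3$ | $c_4$ | $c_4$ | $c_4$ | $c_1$ |
| $c_4$ | $c_4$ | $c_4$ | $c_4$ | $c_1$ | $c_2$ | $c_3$ | $c_2$ |
| $c_3$ | $c_3$ | $c_1$ | $c_2$ | $c_3$ | $c_3$ | $c_1$ | $c_3$ |
| $c_2$ | $c_1$ | $c_2$ | $c_1$ | $c_2$ | $c_1$ | $c_2$ | $c_4$ |

*Figure 1. A profile whose only Droop-PSC ranking agrees with the Kemeny ranking on a single pair (see Example 3.2).*

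In this paper, we ask how much average agreement the *best* PSC rule can guarantee when voters have strict preferences.

**Contributions.** Table 1 summarizes the answer. We first construct profiles with exactly one Droop-PSC ranking, which agrees with each voter on at most $m-1$ pairs (Theorem 5.1). These profiles are not polarized: the reverse ranking agrees with each voter on all but at most $m-1$ pairs. We match this construction with a rule that always achieves average agreement at least $m-H_m$, and this value is exactly optimal (Theorem 5.2).

For the Hare quota, the optimal guarantee is $\Theta(m^{3/2})$. The impossibility is a short example (Theorem 6.1). The matching rule (Theorem 6.2) requires our most involved proof. It reserves the top position for one well-chosen candidate and then eliminates candidates greedily. Thus, while the Droop quota gives better guarantees to large unanimous groups, the Hare quota permits a guarantee for the whole electorate that is better by a factor of order $\sqrt m$.

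Finally, we relax Hare-PSC by $t$ seats per coalition and again obtain a tight bound (Theorems 6.1 and 7.1). It follows that a rule can guarantee agreement on a constant fraction of the pairs only if $t=\Omega(m)$.

| Requirement on every prefix | Optimal guarantee on average agreement | Theorems |
|---|---|---|
| Droop-PSC | exactly $m-H_m$ | 5.1, 5.2 |
| Hare-PSC | $\Theta(m^{3/2})$ | 6.1, 6.2 |
| Hare-PSC up to $t$ seats, $1\le t<m$ | $\Theta(\sqrt t\,m^{3/2})$ | 6.1, 7.1 |
| none | $\frac12\binom m2$ | folklore |

*Table 1. Our results. The worst case is over strict profiles with $m$ candidates and any number of voters.*

## 2 Related Work

**Proportional Prefixes.** Skowron et al. [2017] study rankings with proportional prefixes for approval ballots. For ranked ballots, the closest work to ours is that of Aziz et al. [2025]. They show that Droop-PSC rankings are produced by the Solid Coalition Refinement rule and by running any PSC rule in reverse sequential mode. Our Lemma 4.1 adapts their argument for the latter result. They also give a four-candidate profile in which PSC forces a Condorcet winner into last place, and Theorem 5.1 can be seen as an iterated form of this effect.

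Hyman [2025] gives another Droop-PSC ranking rule and traces bottom-up constructions of party lists to Rosenstiel [1998]. Micha and Kizilkaya [2026] and Aziz et al. [2026] show that strengthenings of Droop-PSC can also hold on all prefixes. Theorem 5.1 applies to all of these rules and axioms.

**Proportionality in Swap Distance.** The Kemeny rule [Kemeny, 1959] maximizes average agreement. Lederer et al. [2024] introduce the Squared Kemeny rule and bound its distance to individual input rankings and to groups of them. Lederer [2025] designs rules that give every group of weight $\alpha$ an average agreement of at least $\frac\alpha4\binom m2-\frac3{16}$. Our results show that no guarantee of this form is compatible with PSC, even for $\alpha=1$. To our knowledge, the only previous quantitative link between PSC and swap distance is the bound for identical rankings of Aziz et al. [2025, Theorem 8.3].

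## 3 Preliminaries

Let $N$ be a set of $n$ voters and $C$ a set of $m$ candidates. A *profile* $R$ assigns a strict ranking $\succ_i$ of $C$ to each voter $i$. For $N'\subseteq N$, let $\mu(N')=|N'|/n$. Given an output ranking $\rhd$, we write $W_k$ for the set of its top $k$ candidates. Choosing $\rhd$ is the same as choosing nested committees $W_1\subset\dots\subset W_m$, so ranking rules are equivalent to committee monotone voting rules.

### 3.1 Proportionality for Solid Coalitions

A voter *supports* a nonempty set $S\subseteq C$ if she prefers every candidate in $S$ to every candidate outside $S$. Let $N(S)$ be the set of supporters of $S$, and let $w(S)=\mu(N(S))$. We will often use the fact that *two sets with a common supporter are nested*.

**Definition 3.1 (PSC for rankings).** Given entitlements $E_k(S)$, consider the condition
$$|W_k\cap S|\ \ge\ \min\{|S|,\,E_k(S)\}\qquad\text{for all }k\in\{1,\dots,m\}\text{ and all nonempty }S\subseteq C.$$
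A ranking satisfies

- *Droop-PSC* if the condition holds for $E_k(S)=\lceil (k+1)\,w(S)\rceil-1$;
- *Hare-PSC* if it holds for $E_k(S)=\lfloor k\,w(S)\rfloor$;
- *Hare-PSC up to $t$ seats*, for an integer $t\ge0$, if it holds for $E_k(S)=\lfloor k\,w(S)\rfloor-t$.

The first two are the usual axioms: a coalition is entitled to $\ell$ seats if it has more than $\ell\frac n{k+1}$ members (Droop) or at least $\ell\frac nk$ members (Hare). In all three cases, $E_k(S)$ is nondecreasing in $k$.

**Example 3.2.** Consider Droop-PSC in Figure 1, where $n=11$. Each of $c_1,c_2,c_3$ is ranked first by $3>11/4$ voters, so $W_3=\{c_1,c_2,c_3\}$. The sets $\{c_1,c_4\}$ and $\{c_2,c_4\}$ each have $4>11/3$ supporters. Since $c_4$ is no longer available, $W_2=\{c_1,c_2\}$. Finally, $\{c_1,c_3,c_4\}$ has $6>11/2$ supporters, so $W_1=\{c_1\}$.

### 3.2 Agreement

The *agreement* of voter $i$ with $\rhd$ is
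$$u_i(\rhd)=|\{(c,d): c\succ_i d\text{ and }c\rhd d\}|,$$
which equals $\binom m2$ minus their swap distance. Let $\bar u(\rhd)$ be the average of $u_i(\rhd)$ over all voters. A *Kemeny ranking* is a ranking that maximizes $\bar u$. The *optimal guarantee* of an axiom is the infimum, over all profiles with $m$ candidates, of the largest value of $\bar u$ among the rankings that satisfy the axiom.

For $c\in W\subseteq C$, let $r_i(c,W)=|\{d\in W:d\succ_i c\}|$, and let $\bar r(c,W)$ be its average over the voters. If $c_k$ denotes the $k$-th candidate of $\rhd$, then
$$u_i(\rhd)=\sum_{k=1}^{m-1}r_i(c_{k+1},W_{k+1}).\tag{1}$$

## 4 The Guarded Baldwin Rule

Baldwin's [1926] rule repeatedly eliminates the remaining candidate with the lowest Borda score. All our positive results use a variant that never eliminates a candidate needed for PSC.

Fix one of the entitlements from Definition 3.1 and start with $W_m=C$. For $k=m-1,\dots,1$, *step $k$* obtains $W_k$ by removing one candidate from $W_{k+1}$. At this step, a set $S\subseteq C$ is *critical* if
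$$1\le|S\cap W_{k+1}|\le E_k(S).$$
A candidate in $W_{k+1}$ is *free* if it belongs to no critical set. Entitlements always refer to the original profile, so critical sets may contain candidates that have already been removed.

**Lemma 4.1.** *If every step removes a free candidate, the resulting ranking satisfies the chosen version of PSC.*

*Proof.* We use backward induction on $k$, where $k=m$ is trivial. If the candidate removed at step $k$ is not in $S$, the condition for $S$ carries over because $E_k(S)\le E_{k+1}(S)$. If it is in $S$, then $S$ is not critical, so $|S\cap W_{k+1}|\ge E_k(S)+1$. Hence $|S\cap W_k|\ge E_k(S)$. ∎

The **Guarded Baldwin rule** is defined as follows, with ties broken arbitrarily.

1. For Hare-PSC (with $t=0$), *reserve* a candidate $x$ that minimizes $\bar r(x,C)$ among the candidates ranked first by at least one voter. For Droop-PSC and for $t\ge1$, reserve no candidate.
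2. At each step $k$, remove a free, non-reserved candidate $c$ that maximizes $\bar r(c,W_{k+1})$.

At most $nm$ sets have a supporter, so the rule runs in polynomial time. We call the maximum attained at step $k$ the *gain* $g_k$. By (1), the output has average agreement $\sum_{k=1}^{m-1}g_k$.

To analyze a step, call the inclusion-maximal critical sets its *blocks*. Distinct blocks are not nested, so they have disjoint sets of supporters. Let $U$ be the set of *uncovered* voters, who support no block. Let $f$ be the number of free candidates, and write $a(S)=|S\cap W_{k+1}|$ for a block $S$. The blocks together contain exactly $k+1-f$ candidates of $W_{k+1}$.

For Hare-PSC up to $t\ge 0$ seats, every block has *excess* $e(S)=k\,w(S)-a(S)\ge t$. Since $\mu(U)+\sum_Sw(S)=1$, we obtain
$$f-1\;=\;k\,\mu(U)\;+\;\sum_S e(S)\;+\;\Big(\sum_S a(S)-(k+1-f)\Big),\tag{2}$$
where all sums range over the blocks. All three terms on the right are nonnegative. We call the last one the *overlap*.

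**Lemma 4.2.** *At every step $k$, the number $f^\circ$ of free, non-reserved candidates is positive, and*
$$g_k\ \ge\ \sum_S w(S)\,a(S)+\frac{f^\circ-1}{2}.$$

*Proof.* For Droop-PSC, each block satisfies $a(S)<(k+1)w(S)$. Thus $\sum_Sa(S)<k+1$ and $f\ge1$. For the other axioms, $f\ge1$ follows from (2). If the reserved candidate $x$ is free, then a voter who ranks $x$ first is uncovered, since every set she supports contains $x$. In that case, (2) gives $f\ge2$. Hence $f^\circ\ge1$.

Now draw $c$ uniformly from the free, non-reserved candidates. A supporter of a block $S$ prefers all $a(S)$ candidates of $S\cap W_{k+1}$ to $c$, because $c\notin S$. In addition, every voter prefers $(f^\circ-1)/2$ free, non-reserved candidates to $c$ in expectation. The gain is at least the expectation of $\bar r(c,W_{k+1})$, which proves the bound. ∎

By Lemmas 4.1 and 4.2, the rule is well defined and satisfies the chosen version of PSC.

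## 5 Droop-PSC

We now generalize Figure 1. Whenever a candidate is forced out, her voters join the coalitions of the remaining candidates. They lift all but one of these coalitions just above the next quota, which determines the next candidate to be forced out.

**Theorem 5.1.** *For all $m\ge3$ and $n\ge m^3$, there is a profile with exactly one Droop-PSC ranking $\rhd$, and this ranking has the following properties:*

1. *$u_i(\rhd)\le m-1$ for every voter $i$;*
2. *$\bar u(\rhd)\le m-H_m+\binom m2/n$, where $H_m=\sum_{j=1}^m 1/j$;*
3. *the Kemeny ranking is unique and agrees with $\rhd$ on exactly one pair.*

*Proof.* Let $C=\{c_1,\dots,c_m\}$. For $K\ge 2$, define $q_K=\lfloor n/K\rfloor+1$ and $p_K=n-(K-1)q_K$. For each level $K=m,\dots,1$, we give each voter $i$ an index $\varphi_i(K)\in\{1,\dots,K\}$ such that

- (a) if $\varphi_i(K)<K$, then $\varphi_i(K-1)=\varphi_i(K)$;
- (b) for $K\ge2$, each index $j<K$ is held by exactly $q_K$ voters, and the index $K$ by the other $p_K$ voters.

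Level $m$ can be filled because $p_m\ge n/m-(m-1)\ge0$. To pass from level $K\ge3$ to level $K-1$, we redistribute the voters who hold index $K$. This is possible provided that no other index has to lose voters. Indeed, $q_{K-1}\ge q_K$, and $n\ge K(K-1)^2$ implies
$$p_{K-1}\ \ge\ \frac n{K-1}-(K-2)\ \ge\ \frac nK+1\ \ge\ q_K.$$
At level $1$, all voters hold index $1$.

We write down the ranking of voter $i$ from the top, in rounds $K=m,\dots,1$. In round $K$, we append first $c_{\varphi_i(K)}$ and then $c_K$, skipping a candidate if it is already listed. By (a), the candidates listed after the first half of round $K$ form the set
$$\{c_{\varphi_i(K)}\}\cup\{c_{K+1},\dots,c_m\}.$$
Consequently, for all $j<K$:

- (c) the set $S_{j,K}=\{c_j\}\cup\{c_{K+1},\dots,c_m\}$ has at least $q_K>n/K$ supporters;
- (d) $c_j\succ_i c_K$ holds if and only if $\varphi_i(K)=j$.

Consider any Droop-PSC ranking. We show by backward induction that $W_K=\{c_1,\dots,c_K\}$, which is clear for $K=m$. By (c), the committee $W_{K-1}$ must intersect $S_{j,K}$ for every $j<K$. Since $W_{K-1}\subset W_K$ and $W_K\cap S_{j,K}=\{c_j\}$, it contains $c_1,\dots,c_{K-1}$. Thus only the ranking $c_1\rhd\dots\rhd c_m$ can satisfy Droop-PSC. It does so, because a Droop-PSC ranking exists by Section 4.

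By (d), every term in (1) is at most $1$, which proves the first property. By (b) and (d),
$$\bar u(\rhd)=\sum_{K=2}^m\frac{(K-1)q_K}{n}\le\sum_{K=2}^m\Big(1-\frac1K+\frac{K-1}n\Big)=m-H_m+\frac1n\binom m2 .$$
Finally, exactly $q_K$ voters prefer $c_j$ to $c_K$ when $j<K$. This is a strict majority for $K=2$ and a strict minority for $K\ge3$. The majority relation is therefore the linear order $c_m,\dots,c_3,c_1,c_2$. This order is the unique Kemeny ranking, and it agrees with $\rhd$ only on the pair $(c_1,c_2)$. ∎

Since the Droop-PSC ranking is unique, the theorem also covers randomized rules that always return such a ranking. We next show that no profile is worse.

**Theorem 5.2.** *On every profile, the Guarded Baldwin rule for Droop-PSC achieves $\bar u\ge m-H_m$. Hence, for $m\ge3$, the optimal guarantee of Droop-PSC is exactly $m-H_m$.*

*Proof.* At step $k$, every block has $w(S)>1/(k+1)$, and $\sum_Sa(S)\ge k+1-f$. Lemma 4.2 gives
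$$g_k\ \ge\ \frac{k+1-f}{k+1}+\frac{f-1}2\ =\ \frac k{k+1}+(f-1)\Big(\frac12-\frac1{k+1}\Big)\ \ge\ \frac k{k+1}.$$
Summing over $k=1,\dots,m-1$ yields $m-H_m$. Optimality follows from Theorem 5.1 by letting $n\to\infty$. ∎

## 6 Hare-PSC

The previous construction breaks down under the Hare quota. There is now room to keep $c_m$ in the top position, and $c_m$ belongs to all sets $S_{j,K}$ with $K<m$. A different profile shows that agreement can still be low, even if the entitlements are reduced further.

**Theorem 6.1.** *For all $0\le t<m$, there is a profile in which every ranking that satisfies Hare-PSC up to $t$ seats has $u_i\le4\sqrt{t+1}\,m^{3/2}$ for every voter $i$.*

*Proof.* We use $q=\lceil\sqrt{m/(t+1)}\,\rceil$ voters. Voter $i$ *owns* the candidates $c_j$ with $j\equiv i\pmod q$. She ranks her own candidates first, by increasing index, and then all other candidates, by decreasing index.

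Let $\rhd$ satisfy Hare-PSC up to $t$ seats. The candidate $c_j$ has position $\ell=\lceil j/q\rceil$ on its owner's ballot. At committee size $q(\ell+t)$, the owner is entitled to her top $\ell$ candidates. So the position of $c_j$ in $\rhd$ is at most $q(\ell+t)<j+q(t+1)$. This bound also holds trivially if $q(\ell+t)>m$. Hence $c_1,\dots,c_j$ all lie in the first $j+q(t+1)$ positions, and at most $q(t+1)$ candidates of larger index precede $c_j$.

A voter can agree with $\rhd$ on at most $m\lceil m/q\rceil$ pairs that involve one of her own candidates. On any other pair, she agrees with $\rhd$ only if $\rhd$ puts the larger index first, and there are at most $mq(t+1)$ such pairs. Both $\lceil m/q\rceil$ and $q(t+1)$ are at most $2\sqrt{m(t+1)}$. ∎

The rest of this section shows that the bound for $t=0$ is tight up to a constant factor.

**Theorem 6.2.** *For all sufficiently large $m$, the Guarded Baldwin rule for Hare-PSC achieves $\bar u\ge m^{3/2}/300$ on every profile. Hence, the optimal guarantee of Hare-PSC is $\Theta(m^{3/2})$.*

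By Lemma 4.2 and (2), a step can have small gain only if the voters are split into many small coalitions, each holding almost exactly a whole number of quotas. This can happen at a single step. However, the quota has changed about $\sqrt m$ steps later, and it can then happen again only if the coalitions have absorbed voters whose favorite was removed. We make this precise in Lemma 6.4. We then use the reserved candidate $x$ to show that such transfers cannot continue for long.

Fix a profile and a run of the rule. Let $L=\lfloor\sqrt m\rfloor$ and $\sigma_k=g_k+1$. Since $f^\circ\ge f-1$, Lemma 4.2 implies at step $k$ that
$$f-1\le2\sigma_k\qquad\text{and}\qquad\sum_Sw(S)a(S)\le\sigma_k.\tag{3}$$
Call a block *light* if $w(S)\le\frac1{2L}$. Call it *clean* if no candidate of $S\cap W_{k+1}$ lies in another block of the same step. A voter is *regular* at step $k$ if she supports a light, clean block that does not contain $x$.

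**Lemma 6.3.** *If $k\ge m/2$, then at most an $11\sigma_k/L$ fraction of the voters are not regular at step $k$.*

*Proof.* A block that is not light satisfies
$$k\,w(S)=e(S)+a(S)\le e(S)+2L\,w(S)a(S).$$
By (2) and (3), the uncovered voters and the supporters of such blocks together form a fraction of at most
$$\frac{2\sigma_k+2L\sigma_k}{k}\le\frac{8L\sigma_k}{m}\le\frac{8\sigma_k}{L}.$$
A candidate of $W_{k+1}$ that lies in $b\ge2$ blocks contributes $b-1\ge b/2$ to the overlap. So at most $2(f-1)\le4\sigma_k$ blocks are not clean, and the light ones among them account for a fraction of at most $2\sigma_k/L$. Finally, at most one clean block contains $x$. If it is light, it accounts for at most $\frac1{2L}\le\sigma_k/L$. ∎

We now compare two steps $k$ and $k'=k-L$, where $k'\ge m/2$. We call this pair *window $k$*. Write $W=W_{k+1}$ and $W'=W_{k'+1}$. An *orphan* of the window is a voter whose favorite candidate in $W$ does not belong to $W'$.

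**Lemma 6.4.** *Let $Y$ be a set of voters, and let $Z$ consist of the voters in $Y$ who are regular at both $k$ and $k'$. Let $O$ be the set of orphans who support the same block at step $k'$ as some voter in $Z$. Then*
$$L\,\mu(Y)\ \le\ 15(\sigma_k+\sigma_{k'})+m\,\mu(O).$$

*Proof.* Let $\mathcal A$ and $\mathcal B$ be the blocks at steps $k$ and $k'$, respectively. Let $U$ and $U'$ be the corresponding sets of uncovered voters, and let $f$ and $f'$ be the numbers of free candidates.

Each $i\in Z$ supports blocks $A_i\in\mathcal A$ and $B_i\in\mathcal B$, which are nested. Let $D_i$ be the larger one, and let $\mathcal D=\{D_i:i\in Z\}$. We say that $D_i$ has *type 1* if $D_i=A_i\supseteq B_i$, and *type 2* if $D_i=B_i\supsetneq A_i$. The type depends only on the set $D_i$, since it is 1 exactly when $D_i\in\mathcal A$. For $D\in\mathcal D$, define
$$\mathcal A(D)=\{A\in\mathcal A:A\subseteq D,\ A\cap W'\ne\emptyset\},\qquad\mathcal B(D)=\{B\in\mathcal B:B\subseteq D\}.$$
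Let $V(D)$ be the set of voters who support a block in $\mathcal A(D)$, and let $V'(D)$ be the set of voters who support a block in $\mathcal B(D)$. If $D$ has type 1, then $\mathcal A(D)=\{D\}$ and $V(D)=N(D)$. If $D$ has type 2, then $\mathcal B(D)=\{D\}$ and $V'(D)=N(D)$.

*Claim 1: $V(D)\setminus V'(D)\subseteq U'$ and $V'(D)\setminus V(D)\subseteq U\cup O$.*

First let $D=A_i$ have type 1.

- Suppose that $j\in N(D)$ supports some $B\in\mathcal B$. We cannot have $B\supsetneq D$, because $B_i\subseteq D$ is maximal. So $B\subseteq D$ and $j\in V'(D)$.
- Suppose that $j$ supports both some $B\in\mathcal B(D)$ and some $A\in\mathcal A$. If $A\subseteq B$, then $A=D$ by maximality. If $A\supseteq B$, then $A$ and $D$ share the nonempty set $B\cap W'$, so $A=D$ because $D$ is clean. In both cases, $j\in V(D)$.

Now let $D=B_i$ have type 2.

- Suppose that $j$ supports both some $A\in\mathcal A(D)$ and some $B\in\mathcal B$. If $B\subseteq A$, then $B=D$ by maximality. If $B\supseteq A$, then $B$ and $D$ share the nonempty set $A\cap W'$, so $B=D$ because $D$ is clean. In both cases, $j\in V'(D)$.
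- Suppose that $j\in N(D)$ supports some $A\in\mathcal A$. We cannot have $A\supseteq D$, because $A_i\subsetneq D$ is maximal. So $A\subseteq D$. If $A$ intersects $W'$, then $j\in V(D)$. Otherwise, the favorite of $j$ in $W$ lies in $A$ and hence not in $W'$, so $j\in O$.

*Claim 2: For distinct $D,D^*\in\mathcal D$, both $\mathcal A(D)\cap\mathcal A(D^*)$ and $\mathcal B(D)\cap\mathcal B(D^*)$ are empty.*

Suppose that one of these intersections contains a block $T$. Then $D$ and $D^*$ share a candidate of $W'$. Since both are clean, they have different types, say $D=A_i\supseteq B_i$ and $D^*=B_j\supsetneq A_j$. If $T\in\mathcal A(D)\cap\mathcal A(D^*)$, then $T=D$. This gives $B_i\subseteq D\subsetneq D^*$, contradicting the maximality of $B_i$. If $T\in\mathcal B(D)\cap\mathcal B(D^*)$, then $T=D^*$. This gives $A_j\subsetneq D^*\subseteq D$, contradicting the maximality of $A_j$.

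We now combine the two claims. Let $\varepsilon(D)$ be the total excess of the blocks in $\mathcal A(D)$ at step $k$, and let $\varepsilon'(D)$ be that of the blocks in $\mathcal B(D)$ at step $k'$. Then both $k\,\mu(V(D))-\varepsilon(D)$ and $k'\mu(V'(D))-\varepsilon'(D)$ are integers. Since $N(D)$ equals $V(D)$ or $V'(D)$, the number $L\,w(D)=k\,w(D)-k'w(D)$ is within
$$\varepsilon(D)+\varepsilon'(D)+k\,\mu\big(V(D)\,\triangle\,V'(D)\big)\tag{4}$$
of an integer. As $D$ is light, $0\le L\,w(D)\le\frac12$. Hence $L\,w(D)$ is itself at most (4).

By Claim 2, the sets $V(D)$ are pairwise disjoint, as are the sets $V'(D)$, and no excess is counted twice. We sum over $\mathcal D$ and use Claim 1, the inequality $k\le2k'$, and (2) and (3). This gives
$$\begin{aligned}
L\,\mu(Z)&\le\Big(\sum_{D}\varepsilon(D)+k\,\mu(U)\Big)+\Big(\sum_{D}\varepsilon'(D)+2k'\mu(U')\Big)+k\,\mu(O)\\
&\le(f-1)+2(f'-1)+m\,\mu(O)\\
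&\le 2\sigma_k+4\sigma_{k'}+m\,\mu(O).
\end{aligned}$$
Finally, Lemma 6.3 gives $L\,\mu(Y)\le L\,\mu(Z)+11(\sigma_k+\sigma_{k'})$. ∎

*Proof of Theorem 6.2.* Suppose that the output has $\bar u<m^{3/2}/300$. Summing over any collection of windows, we then have
$$\sum_k15(\sigma_k+\sigma_{k-L})\ \le\ 30(\bar u+m)\ \le\ 0.1\,m^{3/2}+30m.\tag{5}$$
We distinguish two cases according to how highly the voters rank $x$.

*Case 1: $\bar r(x,C)>m/4$.* By the choice of $x$, every candidate $c$ that is ranked first by some voter has $\bar r(c,C)>m/4$. Consider the steps $k\ge7m/8$. Fewer than $m/8$ candidates have been removed before any such step, so removing $c$ at one of them gains more than $m/8$. Therefore, these steps remove at most $8\sqrt m/300$ first choices.

When a first choice $c$ is removed, the set $\{c\}$ is not critical, so $w(\{c\})<1/k\le2/m$. Hence at most a $16/(300\sqrt m)$ fraction of the voters lose their first choice during these steps.

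In a window with $k-L\ge7m/8$, every orphan is one of these voters, so $m\,\mu(O)\le0.06\sqrt m$. There are at least $m/8-L-1$ such windows. Applying Lemma 6.4 with $Y=N$ to each of them and using (5), we get
$$(m/8-L-1)\,(L-0.06\sqrt m)\ \le\ 0.1\,m^{3/2}+30m.$$
The left side is $(0.1175-o(1))\,m^{3/2}$, which is a contradiction for large $m$.

*Case 2: $\bar r(x,C)\le m/4$.* Call voter $i$ *disturbed* in a window if she prefers some candidate of $W\setminus W'$ to $x$. Let $Y_k$ be the set of voters who are not disturbed in window $k$.

We claim that $O=\emptyset$ when Lemma 6.4 is applied with $Y=Y_k$. Let $i\in Y_k$ be regular at both steps. Her block $B_i$ does not contain $x$, so she prefers all of its members to $x$. Since she is not disturbed, $B_i\cap W\subseteq W'$. Every supporter of $B_i$ has her favorite candidate of $W$ in $B_i$, and so is not an orphan. This proves the claim, and we obtain
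$$L\,\mu(Y_k)\le15(\sigma_k+\sigma_{k-L}).\tag{6}$$

Next, we bound the number of windows in which a voter $i$ is disturbed. Let $h=\sqrt{m/300}$ and $\rho_i(k)=r_i(x,W_{k+1})$. This quantity can only decrease as the rule proceeds.

- A step $k$ with $\rho_i(k)\ge h$ either removes a candidate that $i$ prefers to $x$, or contributes at least $h$ to her agreement $u_i$ in (1). So there are at most $r_i(x,C)+u_i/h$ such steps, and at most that many windows start with one of them.
- Once $\rho_i(k)<h$, fewer than $h$ remaining candidates are preferred to $x$. The removal of each of them disturbs $i$ in at most $L$ windows.

Averaged over the voters, the number of windows in which a voter is disturbed is thus at most
$$\bar r(x,C)+\frac{\bar u}h+hL\ \le\ \frac m4+\frac{2m}{\sqrt{300}}\ \le\ 0.37\,m.$$
There are at least $m/2-L-1$ windows, so $\sum_k\mu(Y_k)\ge0.13\,m-L-1$. Summing (6) and using (5) gives
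$$L\,(0.13\,m-L-1)\ \le\ 0.1\,m^{3/2}+30m,$$
which is again a contradiction for large $m$.

This proves the guarantee of the rule. The matching upper bound is Theorem 6.1 with $t=0$. ∎

## 7 Relaxing the Entitlements

It remains to show that Theorem 6.1 is also tight for $t\ge1$. This case is simpler, because every block now has excess at least $t$ and each step can be analyzed on its own.

**Theorem 7.1.** *Let $1\le t<m$. On every profile, the Guarded Baldwin rule for Hare-PSC up to $t$ seats achieves $\bar u\ge\frac14\sqrt{t/m}\,\binom m2$. Hence, the optimal guarantee of this axiom is $\Theta(\sqrt t\,m^{3/2})$.*

*Proof.* No candidate is reserved, so Lemma 4.2 and (2) give
$$g_k\ \ge\ \frac k2\,\mu(U)+\sum_S\Big(w(S)a(S)+\frac{e(S)}2\Big).$$
If a block has $a(S)\ge k\,w(S)/2$, its term is at least
$$\frac{k\,w(S)^2+t}{2}\ \ge\ w(S)\sqrt{tk}\ \ge\ w(S)\,k\sqrt{t/m}.$$
Otherwise, $e(S)>k\,w(S)/2$, and its term is at least $k\,w(S)/4$. Since $t<m$ and $\mu(U)+\sum_Sw(S)=1$, we conclude that $g_k\ge\frac k4\sqrt{t/m}$. Summing over $k$ proves the guarantee, and Theorem 6.1 gives the matching upper bound. ∎

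## 8 Conclusions

We have determined how much pairwise agreement is compatible with PSC on all prefixes when preferences are strict. The swap distance bounds of Aziz et al. [2025] cannot be extended from identical rankings to heterogeneous groups by any choice of PSC rule. Under the Droop quota, the only admissible ranking can be the reverse of a near-unanimous consensus. Under the Hare quota, a single reserved candidate raises the optimal guarantee from $\Theta(m)$ to $\Theta(m^{3/2})$. Agreement on a constant fraction of the pairs requires relaxing the entitlements by a linear number of seats.

Our impossibility results hold for each voter individually, and hence for every group. Our rules, by contrast, only guarantee an average over the whole electorate. It remains open what a Hare-PSC rule can guarantee to all groups simultaneously, as a function of their size. We have also not optimized the constants in Sections 6 and 7, and we do not know whether the positive results extend to weak preferences.
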